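# Decentralized Stochastic Gradient Hamiltonian Monte Carlo at Every Friction: Sharp Bias and Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized stochastic gradient Hamiltonian Monte Carlo (DE-SGHMC) lets $N$ networked agents sample from a posterior without pooling their data. Its known 2-Wasserstein guarantee requires an almost vanishing momentum. It gives $\tilde{\mathcal O}(\varepsilon^{-2})$ iterations, the same as for decentralized stochastic gradient Langevin dynamics (DE-SGLD). For smooth strongly log-concave targets, we prove a non-asymptotic bound for every friction coefficient. With exact gradients, or gradient noise with four moments, the unmodified algorithm needs $\tilde{\mathcal O}(\varepsilon^{-1})$ iterations, uniformly in $N$. For exact gradients, large networks and errors above the radius of the posterior, we give lower bounds that match our bias in the stepsize, friction, dimension, condition number, heterogeneity and spectral gap. Reaching that radius takes $\tilde\Theta(\sqrt N)$ iterations of DE-SGHMC but $\tilde\Theta(N)$ iterations of DE-SGLD. If agents also average their momenta, the count drops to $\tilde{\mathcal O}(N^{1/3})$ and the network disappears from the first-order bias.

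## 1 Introduction

When data are spread over many devices and no server can collect them, Bayesian inference must proceed by exchanges between neighbors. Suppose that agent $i\in\{1,\dots,N\}$ holds a function $f_i:\mathbb R^d\to\mathbb R$, consisting of its negative log-likelihood and its share of the negative log-prior. The target is
$$\pi(x)\propto e^{-f(x)},\qquad f=\sum_{i=1}^Nf_i .$$
Gürbüzbalaban, Gao, Hu and Zhu (2021), cited below as GGHZ, introduced DE-SGHMC for this task:
$$
\begin{aligned}
v_i^{(k+1)}&=\beta v_i^{(k)}-\eta\tilde\nabla f_i(x_i^{(k)})+\sqrt{2\gamma\eta}\,w_i^{(k+1)},\qquad \beta:=1-\gamma\eta,\\
x_i^{(k+1)}&=\sum_jW_{ij}x_j^{(k)}+\eta v_i^{(k+1)} .
\end{aligned}\tag{1}
$$
Here $\eta>0$ is the stepsize, $\gamma\in(0,1/\eta]$ is the friction, $W$ is the mixing matrix, and the $w_i^{(k)}$ are independent standard Gaussian vectors. At $\beta=0$, the recursion is exactly DE-SGLD with stepsize $\eta^2$.

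GGHZ proved convergence at rate $\Theta(\eta^2)$ per iteration to an $\mathcal O(\eta)$ neighborhood of $\pi$, provided that $\beta=\mathcal O(\eta^4)$. They left other frictions open. Their condition essentially switches the momentum off, so it does not reveal whether momentum helps.

**Contributions.** First, we analyze (1) for every friction (Theorem 2). The rate per iteration is of order $\eta\min(\gamma,\mu/\gamma)$, where $\mu$ is the strong convexity constant of $f/N$. At fixed friction the bias is $\mathcal O(\eta)$ uniformly in $N$, if the gradient noise has four moments. With only two moments, the sole term of order $\sqrt\eta$ is independent of the network and decays as $N^{-1/2}$. We assume nothing about third derivatives, and the individual $f_i$ need not be strongly convex. At $\beta=0$, the theorem replaces the condition number $\kappa$ by $\sqrt\kappa$ in the DE-SGLD bias of GGHZ.

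Second, we prove lower bounds for every tuning of (1) (Theorem 9). They show that the speedup over DE-SGLD is real, and that $\gamma\asymp\sqrt\mu$ is an optimal choice on large networks.

Third, we show that averaging the momenta as well as the positions overcomes these lower bounds (Theorem 11).

The table gives worst-case iteration counts with exact gradients, showing only the dependence on $\varepsilon$ and $N$. The posterior has radius of order $N^{-1/2}$.

| Method | Accuracy $\varepsilon\gtrsim N^{-1/2}$ | Accuracy $\varepsilon\asymp N^{-1/2}$ |
|---|---|---|
| Both bounds of GGHZ | $\tilde{\mathcal O}(\varepsilon^{-2})$ | $\tilde{\mathcal O}(N)$ |
| DE-SGLD (Theorems 2, 9) | $\tilde\Theta(\varepsilon^{-2})$ | $\tilde\Theta(N)$ |
| DE-SGHMC (Theorems 2, 9) | $\tilde\Theta(\varepsilon^{-1})$ | $\tilde\Theta(N^{1/2})$ |
| Momentum averaging (Theorem 11) | $\tilde{\mathcal O}(\varepsilon^{-2/3})$ | $\tilde{\mathcal O}(N^{1/3})$ |

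**Related literature.** Later decentralized Langevin methods correct for heterogeneity through EXTRA (Gürbüzbalaban et al., 2024) or gradient tracking (Bajwa et al., 2025). Their guarantees remain of order $\tilde{\mathcal O}(\varepsilon^{-2})$. Islam and Zhu (2026) treat constraints, and Kungurtsev et al. (2021) study an approximate decentralized Metropolis correction.

For the centralized Langevin algorithm, Pedrotti and Whalley (2026) obtain a bias linear in the stepsize. Theorem 9 shows that DE-SGLD admits no such bound uniformly in $N$. One can also emulate a centralized sampler by running a consensus loop for each gradient. Our subject is instead methods with one communication round per gradient.

Our proof uses several existing ideas.

- Correcting the entropy by the time derivative of the squared Wasserstein distance is due to Lu (2026). Li and Lu (2026) extend it to controlled diffusions. Lemma 14 adapts their computation to our regularity assumptions.
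- The treatment of fourth-moment noise uses an inequality of Paulin and Whalley (2026).
- We view gradients at nearby points as an inexact oracle, following Devolder et al. (2014). Durmus et al. (2019) use convexity similarly to gain a factor $\sqrt\kappa$.
- The combined position–momentum variable comes from heavy-ball analysis (Ghadimi et al., 2015; GGHZ).
- Heterogeneity bias is familiar in decentralized optimization (Yuan et al., 2016), as is momentum averaging (Yu et al., 2019).

The main new step is to condition on the Gaussian noise that drives the agents apart. We then measure entropy against a Gibbs distribution that moves with their disagreement.

## 2 Preliminaries and Background

**Decentralized setting.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f/N$ is $\mu$-strongly convex with minimizer $x_*$. The matrix $W$ is doubly stochastic. With $J=\mathbf 1\mathbf 1^T/N$, define
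$$\kappa=\frac L\mu,\qquad \rho=\|W-J\|_{\rm op},\qquad \zeta^2=\frac1N\sum_i|\nabla f_i(x_*)|^2 .$$
We assume $\rho<1$. This covers the setting of GGHZ, where $\rho$ is denoted by $\bar\gamma$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $\mathcal L(Z)$ for the law of $Z$. The constants $c,C$ and those hidden in $\lesssim,\asymp$ are universal. A tilde on $\mathcal O$ or $\Theta$ hides logarithms.

Local variables are stacked into $x^{(k)},v^{(k)},w^{(k)}\in\mathbb R^{Nd}$, and $W$ also denotes $W\otimes I_d$. Set
$$F(x)=\sum_if_i(x_i),\quad x^*=(x_*,\dots,x_*),\quad Sa=N^{-1/2}(a,\dots,a),\quad P=I-SS^T .$$
Then $S$ is an isometry, $S^TW=S^T$, $\|W^nP\|_{\rm op}\le\rho^n$, and $S^T\nabla F(x^*)=0$.

For $g\in\mathbb R^{Nd}$ let $U_g(a)=F(Sa+g)$ and $\nu_g\propto e^{-U_g}$. Write $U=U_0$, $\nu=\nu_0$ and $\Pi=\nu\otimes\mathcal N(0,I_d)$. The function $U$ is $\mu$-strongly convex and $L$-smooth. If $Y\sim\nu$, every block of $SY$ has law $\pi$, and $\|SY-x^*\|^2\le d/\mu$.

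**Wasserstein distance and entropy.** We denote the 2-Wasserstein distance by $\mathcal W_2$ and relative entropy by $\mathrm{KL}$. We use the Gaussian logarithmic Sobolev inequality, Prékopa's theorem, and Talagrand's inequality $\mu\mathcal W_2^2(q,\nu)\le2\,\mathrm{KL}(q|\nu)$. We also use the stability and measurable selection of optimal couplings, and the Monge–Ampère equation (Villani, 2009). Four further results are needed.

* **(F1)** If $q$ is a smooth positive density with finite second moment and $-\nabla^2\log q\preceq MI$, then the optimal map from $q$ to $\nu$ is $\sqrt{M/\mu}$-Lipschitz (Caffarelli, 2000; Chewi and Pooladian, 2023).
* **(F2)** If $Y$ is centered and independent of $Z\sim\mathcal N(0,I_d)$, then $\mathcal W_2^2(\mathcal L(Z+Y),\mathcal L(Z))\lesssim\mathbb E|Y|^4$ (Paulin and Whalley, 2026, Theorem 2.1).

For the other two, let probability densities $q_t$ with finite second moments solve $\partial_tq+\operatorname{div}(qb)=0$ on a compact time interval, with $\iint|b|^2q<\infty$.

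* **(F3)** If $b$ is $C^1$, its flow exists for almost every initial point and transports the initial density to $q_t$ (Ambrosio et al., 2008, Proposition 8.1.8).
* **(F4)** Let $\lambda$ be a log-concave density. If the entropy and Fisher information of $q_t$ relative to $\lambda$ are bounded, then $\mathrm{KL}(q_t|\lambda)$ is absolutely continuous, with derivative $\int b\cdot\nabla\log(q_t/\lambda)\,q_t$ (ibid., Section 10.1.2 and Theorem 10.4.9).

## 3 Decentralized Stochastic Gradient Hamiltonian Monte Carlo

**Assumption 1.** Each stochastic gradient is unbiased and is computed from a fresh seed. The seeds, Gaussian vectors and initial condition are mutually independent. For some $p\in\{2,4\}$, the errors $\xi_i^{(k+1)}=\tilde\nabla f_i(x_i^{(k)})-\nabla f_i(x_i^{(k)})$ satisfy $\mathbb E|\xi_i^{(k+1)}|^p\le\sigma^p$.

The case $p=2$ is the noise model of GGHZ. We measure the error by
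$$e_k=\max\Big\{\mathcal W_2(\mathcal L(\bar x^{(k)}),\pi),\ \Big(\frac1N\sum_i\mathcal W_2^2(\mathcal L(x_i^{(k)}),\pi)\Big)^{1/2}\Big\},\qquad \bar x^{(k)}=\frac1N\sum_ix_i^{(k)} .$$
The injected noise and the heterogeneity cause disagreements of respective sizes
$$D_1=\frac{\eta\sqrt d}{\sqrt{(1-\rho)(1-\rho\beta)}},\qquad D_2=\frac{\eta\zeta}{\gamma(1-\rho)} .$$
We also set
$$\delta=\frac{L\eta}{\gamma(1-\rho)},\qquad\Gamma=\sqrt{1+L/\gamma^2},\qquad s=\frac{\eta\sigma^2}\gamma,\qquad\tau=s^{p/4}.$$
Call the friction *high* if $\gamma^2\ge16L$, and *low* otherwise. Put $\Lambda=1$ at high friction and $\Lambda=\sqrt{\kappa+L/\gamma^2}$ at low friction. The initial condition enters through
$$R^2=\frac1N\Big(\|x^{(0)}-x^*\|^2+\frac d\mu+\frac{\|v^{(0)}\|^2+d}{\gamma^2}\Big).$$

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, $R<\infty$, $0<\gamma\le1/\eta$ and $\Gamma\delta\le c$. Then the iterates (1) satisfy, for every $k$,*
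$$e_k\le C\Big(\sqrt\kappa\,\Lambda R\,e^{-c\,k\eta\min(\gamma,\mu/\gamma)}+\mathcal B\Big),\tag{2}$$
*where*
$$\mathcal B=\sqrt\kappa\,\Big(D_1+D_2+\Gamma D_1\sqrt{s/d}\Big)+\frac{\Gamma\delta\sqrt d+\Lambda\tau}{\sqrt{N\mu}} .$$

**Remark 3 (iteration complexity).** Choose the largest $\eta$ for which $\Gamma\delta\le c$ and $C\mathcal B\le\varepsilon/2$. Then $e_k\le\varepsilon$ for all $k\ge K$, where
$$
\gamma=4\sqrt L:\qquad K=\tilde{\mathcal O}\Big(\frac1{1-\rho}\Big[\kappa+\frac{\kappa\sqrt{d/\mu}}\varepsilon+\frac{\sqrt\kappa\,\zeta}{\mu\varepsilon}\Big]+K_\sigma\Big),
$$
$$
\gamma=\sqrt\mu:\qquad K=\tilde{\mathcal O}\Big(\frac1{1-\rho}\Big[\kappa^{3/2}+\Big(1+\frac\kappa{\sqrt N}\Big)\frac{\sqrt{\kappa d/\mu}}\varepsilon+\frac{\sqrt\kappa\,\zeta}{\mu\varepsilon}\Big]+K_\sigma\Big).\tag{3}
$$
The cost of the gradient noise is
$$K_\sigma=\Big(\frac{\kappa\sigma}{\mu(1-\rho)\varepsilon}\Big)^{2/3}+\frac{\sigma^2}\mu\Big(\frac{\Lambda^2}{N\mu\varepsilon^2}\Big)^{2/p}.$$
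For $p=4$ both counts are $\tilde{\mathcal O}(1/\varepsilon)$. For $p=2$ and $\gamma=4\sqrt L$, the only term of order $\varepsilon^{-2}$ is $\sigma^2/(N\mu^2\varepsilon^2)$.

**Remark 4 (comparison at zero momentum).** Considering $\gamma\eta\le1-\rho$ and $\gamma\eta>1-\rho$ separately shows that $\kappa D_1^2\gtrsim\delta^2d/(\Gamma^2\mu)$. Hence the term $\Gamma\delta\sqrt{d/(N\mu)}$ can be dropped when $N\gtrsim\Gamma^4$, and always at high friction. For DE-SGLD with stepsize $h=\eta^2$ and $p=2$, we obtain
$$\mathcal B\lesssim\sqrt\kappa\Big(\sqrt{\frac{hd}{1-\rho}}+\frac{h\zeta}{1-\rho}+\frac{h\sigma}{\sqrt{1-\rho}}\Big)+\sigma\sqrt{\frac h{N\mu}} .$$
The bound of GGHZ has $\kappa$ in place of $\sqrt\kappa$, and a larger quantity in place of $\zeta$. Our condition $h\le c(1-\rho)/L$ is stronger than theirs. Outside this range, however, their bound is at least of order $\sqrt{\kappa d/\mu}$, far above the posterior radius bound $\sqrt{d/(N\mu)}$.

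### 3.1 Proof of Theorem 2

The proof has four steps. We absorb the gradient noise into a damped oscillator, isolate the main part of the disagreement, couple the iterates to a kinetic diffusion, and bound the entropy of that diffusion.

Let $\alpha=c_0\min(\gamma,\mu/\gamma)$. The small universal constant $c_0$ is fixed first, and $c$ afterwards. The hypotheses give
$$L\eta^2\le L\eta/\gamma\le\delta,\qquad\Gamma^2L\eta^2\le2\delta,\qquad\alpha\eta\le c_0\min(1-\beta,1-\rho),\qquad\Gamma\lesssim\Lambda.\tag{4}$$
Define
$$A=\sqrt N(D_1+D_2),\qquad r_k=\Lambda\sqrt{NL}\,Re^{-\alpha\eta k/2}+\sqrt{N\mu}\,\mathcal B .$$
Our goal is $e_k\lesssim r_k/\sqrt{N\mu}$. Since $\Gamma\eta\sqrt L\le\eta\sqrt L+\delta$, we have
$$\sqrt LA+\Gamma\sqrt{NL}\,D_1\sqrt{s/d}+\Gamma\delta\sqrt d+\Gamma\eta\sqrt{Ld}+\Lambda\tau\lesssim r_k.\tag{5}$$

Fix a horizon $K$. For a nonnegative sequence $\chi$, put
$$[\chi]_\infty=\max_{k\le K}\frac{\chi_k}{r_k},\qquad[\chi]_2=\max_{k\le K}\frac1{r_k}\Big(\alpha\eta\sum_{j\le k}e^{-2\alpha\eta(k-j)}\chi_j^2\Big)^{1/2}.$$
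Because $r_{k-n}\le e^{\alpha\eta n/2}r_k$, we have $[\chi]_2\lesssim[\chi]_\infty$. For the same reason, a delay of $n$ steps multiplies either norm by at most $e^{\alpha\eta n/2}$. By (4), in either norm,
$$\text{convolution with }(\beta^n)\text{ has gain }\lesssim\frac1{\gamma\eta},\qquad\text{convolution with }(\rho^n)\text{ has gain }\lesssim\frac1{1-\rho}.\tag{6}$$

#### 3.1.1 Absorbing the gradient noise

Let $\mathcal G_k=\sigma(Pw^{(j)}:j\le k)$ and $\mathcal G=\mathcal G_\infty$. The vectors $S^Tw^{(j)}$ are independent of $\mathcal G$. Draw $(X_0,V_0)\sim\Pi$ independently. Let $\mathcal F_k$ be generated by $\mathcal G$, $(X_0,V_0)$, the initial condition, and all variables constructed in the first $k$ steps.

We decompose
$$S^Tw^{(k+1)}-\sqrt{\eta/(2\gamma)}\,S^T\xi^{(k+1)}=\omega_{k+1}+n_{k+1},\tag{7}$$
where $\omega_{k+1}\sim\mathcal N(0,I_d)$ is independent of $\mathcal F_k$, $\mathbb E[n_{k+1}|\mathcal F_k]=0$, and $\|n_{k+1}\|\lesssim\tau$.

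For $p=2$, take $\omega_{k+1}=S^Tw^{(k+1)}$. For $p=4$, use fresh randomness to couple the conditional law of the left side optimally to $\mathcal N(0,I_d)$. This law depends on the past only through $x^{(k)}$, and it is centered. Conditional independence across agents gives $\mathbb E|S^T\xi^{(k+1)}|^4\le3\sigma^4$, so (F2) gives the bound on $n_{k+1}$.

Starting from $y_0=S^Tx^{(0)}-X_0-\eta V_0$ and $z_0=S^Tv^{(0)}-V_0$, define
$$z_{k+1}=\beta z_k-\eta\phi_k+\sqrt{2\gamma\eta}\,n_{k+1},\qquad y_{k+1}=y_k+\eta z_{k+1}.$$
The restoring force is $\phi_k=\theta y_k+\psi_k$, where $\psi_k=S^T[\nabla F(x^{(k)})-\nabla F(\tilde x_k)]$ and
$$(\theta,\tilde x_k)=\begin{cases}(\mu,\ x^{(k)}-Sy_k)&\text{at high friction},\\(L,\ x^{(k)})&\text{at low friction}.\end{cases}$$
Cocoercivity of $\nabla F$ gives
$$|\psi_k|^2\le|\nabla F(x^{(k)})-\nabla F(\tilde x_k)|^2\le L\,y_k\cdot\psi_k,\qquad|\phi_k|^2\le2L\,y_k\cdot\phi_k.\tag{8}$$
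Set $o_k=(\mathbb E\,y_k\cdot\phi_k)^{1/2}$. The next four lemmas are proved in Appendix A.

**Lemma 5.** *We have $\|y_k\|\lesssim\sqrt NRe^{-\alpha\eta k}+\tau/\sqrt\theta$ and $[o]_2\lesssim1$. In particular, $\sqrt\mu\,\|y_k\|\lesssim r_k$.*

#### 3.1.2 Uniform $L^2$ bounds on the main part of the disagreement

Freezing the gradients at $x^*$ leads to the linear system
$$u_{k+1}=\beta u_k-\eta\nabla F(x^*)+\sqrt{2\gamma\eta}\,Pw^{(k+1)},\qquad g_{k+1}=Wg_k+\eta u_{k+1},$$
with $u_0=g_0=0$. It is adapted to $(\mathcal G_k)$ and lies in the range of $P$, on which $I-W$ is invertible. Put $\hat g_k=\eta(I-W)^{-1}u_k$ at low friction, and $\hat g_k=0$ at high friction. The process $\hat g$ approximates $g$ and varies slowly.

**Lemma 6.** *For every $k$,*
$$\|\hat g_k\|+\Gamma\|g_k-\hat g_k\|\lesssim A,\qquad\big\|\mathbb E[\hat g_{k+1}-\hat g_k|\mathcal G_k]\big\|\lesssim\gamma\eta A,\qquad\|\hat g_{k+1}-\hat g_k\|^2\lesssim\gamma\eta A^2 .$$

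#### 3.1.3 $L^2$ distance between the iterates and a kinetic diffusion

Let $I_k=[k\eta,(k+1)\eta)$. Using independent Brownian bridges, construct a Brownian motion $B$ whose increment over $I_k$ is $\sqrt\eta\,\omega_{k+1}$. On $I_k$ solve
$$dX_t=V_t\,dt,\qquad dV_t=-(\gamma V_t+G_k)\,dt+\sqrt{2\gamma}\,dB_t,\qquad G_k=S^T\nabla F(\tilde x_k)-\theta y_k.\tag{9}$$
The coupling error is
$$m_k=\sup_{t\in I_k}\|\tilde x_k-SX_t-\hat g_k\|,$$
which is finite. We bound it in terms of
$$\mathsf U_k^2=\frac1{L\eta}\int_{I_k}\|\nabla F(SX_t)-\nabla F(x^*)\|^2dt,\qquad\mathsf V_k^2=\frac1\eta\int_{I_k}\|V_t\|^2dt .$$

**Lemma 7.** *In either of the two norms,*
$$\Gamma\sqrt L\,[m]\lesssim1+\Gamma\delta\big([o]+[\mathsf U]\big)+\Gamma\eta\sqrt L\,[\mathsf V].$$

#### 3.1.4 Distance between the diffusion and the Gibbs distribution

Define
$$H_t=\mathrm{KL}\big(\mathcal L(X_t,V_t|\mathcal G)\,\big|\,\Pi\big),\qquad Q_t=\tfrac12\mathcal W_2^2\big(\mathcal L(X_t|\mathcal G),\nu\big),\qquad h_k=\frac1\eta\int_{I_k}\mathbb EH_t\,dt .$$

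**Lemma 8.** *We have $[\sqrt h]_2\lesssim1+\Gamma\sqrt L\,[m]_2$. Moreover, for $k\le K$ and $t\in I_k$,*
$$\mu\,\mathbb EQ_t+\min(1,\mu/\gamma^2)\,\mathbb EH_t\lesssim r_k^2\big(1+\Gamma^2L[m]_2^2\big).$$

#### 3.1.5 Completing the proof of Theorem 2

Let $\Psi(a,v)=U(a)-\min U+|v|^2/2$. By convexity, the value of $\Psi$ halfway between a point and the minimizer is at most half its value at that point. A change of variables therefore gives $\int e^{\Psi/2}d\Pi\le2^{2d}$. The entropy variational inequality yields $\mathbb E\Psi(X_t,V_t)\lesssim d+\mathbb EH_t$.

Smoothness and convexity give $|\nabla F(Sa)-\nabla F(x^*)|^2\le2L(U(a)-\min U)$. Consequently,
$$\mathsf U_k^2+\mathsf V_k^2\lesssim d+h_k,\qquad\mathsf U_k^2\lesssim d+L\sup_{t\in I_k}\mathbb EQ_t.\tag{10}$$
For the second bound, compare $X_t$ with an optimally coupled sample from $\nu$.

Lemmas 5, 7 and 8, with (4), (5) and (10), show that
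$$\Gamma\sqrt L\,[m]_2\lesssim1+(\Gamma\delta+\sqrt\delta)[\sqrt h]_2\lesssim1+(\Gamma\delta+\sqrt\delta)\,\Gamma\sqrt L\,[m]_2 .$$
For small $c$ this implies $\Gamma\sqrt L\,[m]_2\lesssim1$. Lemma 8 then gives, on $I_k$,
$$\mathbb EQ_t\lesssim r_k^2/\mu,\qquad\mathbb EH_t\lesssim\max(1,\gamma^2/\mu)\,r_k^2 .$$

We now use the other norm. By (10), $\mathsf U_k\lesssim\sqrt d+\sqrt\kappa\,r_k$. Since $\gamma\eta\le1$ and $\mu\eta^2\le1$, we also get $\eta\mathsf V_k\lesssim r_k/\sqrt\mu$. Lemma 5 gives $o_k\le\sqrt{2L}\|y_k\|\lesssim\sqrt\kappa\,r_k$. Thus Lemma 7 yields $[m]_\infty\lesssim1/\sqrt\mu$.

Finally, couple $X_{k\eta}$ optimally to $Y\sim\nu$, conditionally on $\mathcal G$. Then
$$\sqrt N\,e_k\le\|x^{(k)}-SY\|\le\|y_k\|+m_k+\|\hat g_k\|+\sqrt{2\,\mathbb EQ_{k\eta}}\lesssim r_k/\sqrt\mu .$$
The constants do not depend on $K$, which proves (2). $\square$

## 4 Lower Bounds

We bound from below the smaller error
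$$\underline e_k=\min\Big\{\mathcal W_2(\mathcal L(\bar x^{(k)}),\pi),\ \frac1N\sum_i\mathcal W_2(\mathcal L(x_i^{(k)}),\pi)\Big\}.$$
The conclusions therefore hold even if the agents average their outputs exactly.

**Theorem 9.** *Let $L\ge4\mu$, $d\ge2$, $N$ be even, $W=\rho I+(1-\rho)J$ and $\sigma=0$. There are three instances with $\mu$-strongly convex, $L$-smooth components for which the following hold for all $\eta>0$ and $\gamma\in(0,1/\eta]$.*

*(a) In the first, all components are identical. From any square-integrable initial condition,*
$$\limsup_k\underline e_k\ge\frac{c\sqrt\kappa\,D_1}{1+\delta}-\sqrt{\frac d{N\mu}}.$$

*(b) In the second, $\zeta$ has any prescribed value. From any square-integrable initial condition,*
$$\limsup_k\underline e_k\ge\frac{\sqrt\kappa\,D_2}{4(1+\delta)}.$$

*(c) In the third, $x_*=0$ and all agents start at rest from a point $x_0\ne0$. Then $\underline e_k\le|x_0|/2$ requires*
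$$k\ge\frac1{2\eta}\max\Big(\frac\gamma\mu,\frac1{\sqrt\mu}\Big).$$

**Remark 10 (sharpness).** Suppose that $\sigma=0$, $\Gamma\delta\le c$ and $N\gtrsim\Gamma^4$. By Theorems 2 and 9, the worst-case bias has exact order $\sqrt\kappa(D_1+D_2)$ whenever this exceeds $C\sqrt{d/(N\mu)}$. We do not claim that the $D_1$ term is sharp below that level.

For complexity, let $\sqrt{d/(N\mu)}\le\varepsilon\le\min(\sqrt{d/\mu},|x_0|/2)$. Suppose that one tuning with $\delta\le1$ achieves $\underline e_k\le\varepsilon$ for all $k\ge K$ on all three instances. By (b), the restriction $\delta\le1$ is automatic if $\varepsilon<\zeta/(8\sqrt{\mu L})$.

Parts (a) and (b) force $\sqrt\kappa(D_1+D_2)\lesssim\varepsilon$. If $\gamma\eta<1-\rho$, then $D_1\gtrsim\eta\sqrt d/(1-\rho)$, and (c) gives
$$K\gtrsim\frac{\sqrt\kappa}{(1-\rho)\varepsilon}\Big(\sqrt{\frac d\mu}+\frac\zeta\mu\Big).\tag{11}$$
If $\gamma\eta\ge1-\rho$, as for DE-SGLD, then $D_1^2\gtrsim\eta d/(\gamma(1-\rho))$. In that case (c) gives the stronger bound
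$$K\gtrsim\frac1{1-\rho}\Big(\frac{\kappa d}{\mu\varepsilon^2}+\frac{\sqrt\kappa\,\zeta}{\mu\varepsilon}\Big).$$
When also $\varepsilon\le\kappa^{-1}\sqrt{d/\mu}$, the upper bound (3) matches (11) in every parameter, up to a logarithm. Parts (b) and (c) alone show that the order $1/\varepsilon$ cannot be improved even for $N=2$.

### 4.1 Proof of Theorem 9

We use $\underline e_k\ge|\mathbb E\bar x^{(k)}-\int x\,d\pi|$. In (a) and (b) we may therefore assume that $\mathbb E\bar x^{(k)}$ is bounded. Eliminating the velocity from (1) gives, for $k\ge1$,
$$x^{(k+1)}-(W+\beta I)x^{(k)}+\beta Wx^{(k-1)}=-\eta^2\nabla F(x^{(k)})+\eta\sqrt{2\gamma\eta}\,w^{(k+1)}.\tag{12}$$
Set $\ell=L/4$ and $t=\sqrt{\mu/\ell}\le1$, so that $\ell t/(2\mu)=\sqrt\kappa/4$.

**(a)** Group the coordinates into $\lfloor d/2\rfloor$ pairs $(a,b)$. Let every $f_i$ be $\mu|x|^2/2$ plus the sum over pairs of
$$\tfrac\ell2\big[(ta+b)_+^2+(ta-b)_+^2\big].$$
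This function is $(\mu+2\ell)$-smooth and is minimized at $0$. For each pair,
$$\partial_af_i\ge2\mu a+\ell t|b|,\qquad|\partial_bf_i|\le L|b|.\tag{13}$$
Thus fluctuations of $b$ push $a$ in a fixed direction.

Fix a pair. Let $\mathsf a_k=N^{-1}\sum_i\mathbb Ea_i^{(k)}$, $\mathsf b_k=N^{-1}\sum_i\mathbb E|b_i^{(k)}|$ and $c_n=\sum_{j=0}^n\beta^j\rho^{n-j}$. Solving the recursion for the $b$-coordinates gives
$$(I-J)b^{(k)}=\Xi_k-\eta^2\sum_{j<k}c_{k-1-j}(I-J)\big(\partial_bf_i(x_i^{(j)})\big)_i+o(1),$$
where the last term tends to zero in $L^2$ and $\Xi_k$ is centered Gaussian. The variance of each entry of $\Xi_k$ tends to
$$2\gamma\eta^3\Big(1-\frac1N\Big)\sum_nc_n^2=\frac{2\gamma\eta^3(1-1/N)(1+\rho\beta)}{(1-\rho^2)(1-\beta^2)(1-\rho\beta)}\ge\frac{D_1^2}{4d}.$$
The $\ell^1$ operator norm of $I-J$ is at most $2$, and $L\eta^2\sum_nc_n=\delta$. Taking $\ell^1$ norms, expectations and time averages, and using (13), we obtain
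$$2(1+\delta)\liminf_n\frac1n\sum_{k\le n}\mathsf b_k\gtrsim D_1/\sqrt d .$$
By (12) and (13),
$$\mathsf a_{k+1}-(1+\beta)\mathsf a_k+\beta\mathsf a_{k-1}\le-\eta^2(2\mu\mathsf a_k+\ell t\,\mathsf b_k).$$
The left side telescopes and $\mathsf a_k$ is bounded. Hence the time averages of $-\mathsf a_k$ have lower limit at least $c\sqrt\kappa D_1/((1+\delta)\sqrt d)$. Project $\mathbb E\bar x^{(k)}$ onto the normalized sum of the $a$-directions and use $|\int x\,d\pi|\le\sqrt{d/(N\mu)}$. This proves (a).

**(b)** Let $(a,b)$ be the first two coordinates, and choose signs $\epsilon_i$ with sum zero. Take
$$f_i(x)=\tfrac\mu2|x|^2+\tfrac\ell2(b+\epsilon_ita)^2+\epsilon_i\zeta b .$$
Then $\pi$ is centered and the heterogeneity is $\zeta$. Keep $\mathsf a_k$ as above, and now let $\mathsf b_k=N^{-1}\sum_i\epsilon_i\mathbb Eb_i^{(k)}$. Equation (12) gives
$$
\begin{aligned}
\mathsf a_{k+1}-(1+\beta)\mathsf a_k+\beta\mathsf a_{k-1}&=-\eta^2(2\mu\mathsf a_k+\ell t\,\mathsf b_k),\\
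\mathsf b_{k+1}-(\rho+\beta)\mathsf b_k+\rho\beta\mathsf b_{k-1}&=-\eta^2\big((\mu+\ell)\mathsf b_k+\ell t\,\mathsf a_k+\zeta\big).
\end{aligned}
$$
The first equation shows that $\mathsf b_k$ is bounded too. Every limit point $(\mathsf a,\mathsf b)$ of the time averages solves the stationary equations. Therefore
$$\mathsf a=-\frac{\sqrt\kappa}4\mathsf b,\qquad|\mathsf b|=\frac{\eta\zeta/\gamma}{1-\rho+(\eta/\gamma)(\mu+\ell/2)}\ge\frac{D_2}{1+\delta}.$$

**(c)** Take $f_i=\mu|x|^2/2$. Then $\mathbb E\bar x^{(k)}=\lambda_kx_0$, where $\lambda_0=1$ and
$$\lambda_j-\lambda_{j+1}=\eta^2\mu\sum_{i\le j}\beta^{j-i}\lambda_i.$$
Let $k$ be the first index with $\lambda_k\le1/2$. All earlier values lie in $(1/2,1]$. Summing the decrements gives $1/2\le\eta^2\mu k\min(k,1/(\gamma\eta))$, which proves (c). $\square$

## 5 DE-SGHMC with Momentum Averaging

In (1), differences between the agents' velocities decay only through friction. To remove them faster, replace the velocity update by
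$$v_i^{(k+1)}=\beta\sum_jW_{ij}v_j^{(k)}-\eta\tilde\nabla f_i(x_i^{(k)})+\sqrt{2\gamma\eta}\,w_i^{(k+1)}.\tag{14}$$
An iteration still uses one gradient and one communication round, with two vectors per message.

**Theorem 11.** *Suppose that Assumption 1 holds, $R<\infty$, $\gamma=4\sqrt L$ and $\delta=\eta\sqrt L/(4(1-\rho))\le c$. With the update (14),*
$$e_k\le C\big(\sqrt\kappa\,Re^{-ck\eta\mu/\sqrt L}+\mathcal B'\big),\qquad\mathcal B'=\frac{\eta\sqrt{Ld}+\tau}{\sqrt{N\mu}}+\delta^{3/2}\sqrt{\frac{d+s}\mu}+\frac{\delta^2\zeta}{\sqrt{\mu L}} .$$

**Remark 12.** The network now enters the bias only at order $\eta^{3/2}$, and the heterogeneity only at order $\eta^2$. For $\sigma=0$ the iteration count is
$$\tilde{\mathcal O}\Big(\frac\kappa\varepsilon\sqrt{\frac d{N\mu}}+\frac\kappa{1-\rho}\Big[1+\Big(\frac d{\mu\varepsilon^2}\Big)^{1/3}+\Big(\frac\zeta{\varepsilon\sqrt{\mu L}}\Big)^{1/2}\Big]\Big).$$
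Its leading term as $\varepsilon\to0$ is the centralized Langevin bound of Pedrotti and Whalley (2026).

### 5.1 Proof of Theorem 11

We repeat Section 3.1 at high friction, where $\hat g=0$, $\Gamma\asymp1$ and $\Lambda=1$. Since $S^TW=S^T$, the equations for the averages are unchanged. In the definition of $u_{k+1}$, replace $\beta u_k$ by $\beta Wu_k$.

The kernel in (15) below becomes $\mathsf K_n=(\sum_{j\le n}\beta^j)W^nP$, with norm at most $\min(c_n,(n+1)\rho^n)$. Its convolution gain is $\lesssim(1-\rho)^{-2}$, and $\sum_n\|\mathsf K_n\|_{\rm op}^2\lesssim(1-\rho)^{-3}$. The initial terms in (17) obey the same bound as before. This has three consequences.

- Lemma 6 holds with $A=\sqrt N\big(\eta^2\zeta(1-\rho)^{-2}+\sqrt{\gamma\eta^3d}\,(1-\rho)^{-3/2}\big)$.
- The gradient-noise term in (17) has norm $\lesssim\sqrt{N\gamma\eta^3s}\,(1-\rho)^{-3/2}$, in place of $\sqrt ND_1\sqrt{s/d}$.
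- Lemma 7 holds with $\delta$ replaced by $\delta'=L\eta^2(1-\rho)^{-2}+L\eta/\gamma$, and $\delta'\asymp\delta^2+\eta\sqrt L\lesssim\delta$.

With these replacements, (5) holds when $r_k$ is defined using $\mathcal B'$. The value of $\mathcal B$ was used only through (5), so the rest of the proof applies. $\square$

## 6 Conclusion

We established convergence of DE-SGHMC at every friction and showed that momentum gives a quadratic speedup over DE-SGLD in the number of agents. With exact gradients, the bias and complexity bounds are sharp in the regimes of Remark 10. We have not determined the exact bias below the posterior radius, whether the low-friction factor $\Lambda$ is necessary, or whether Theorem 11 is optimal.

## Appendix A. Proofs of Technical Results in Section 3.1

### A.1 Proof of Lemma 5

Let
$$\Phi_k=|\gamma y_k+\beta z_k|^2+|z_k|^2+2\beta\theta|y_k-\eta z_k|^2 .$$
By (4), $\theta\eta^2\le1$ and $(1-\beta)\theta\le\gamma^2$. Hence $\Phi_k\asymp(\gamma^2+\theta)|y_k|^2+|z_k|^2$.

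The increment of $\gamma y_k+\beta z_k$ is $-\eta\phi_k+\sqrt{2\gamma\eta}\,n_{k+1}$. Also $y_{k+1}-\eta z_{k+1}=y_k$, and $|y_k|^2-|y_k-\eta z_k|^2\le2\eta\,y_k\cdot z_k$. Expanding the squares and using $1-\beta^2\ge\gamma\eta$ gives
$$\mathbb E[\Phi_{k+1}-\Phi_k]\le\mathbb E\big[-\gamma\eta|z_k|^2-2\gamma\eta\,y_k\cdot\phi_k-4\beta\eta\,z_k\cdot\psi_k+2\eta^2|\phi_k|^2\big]+C\gamma\eta\tau^2 .$$
At low friction $\psi_k=0$. At high friction, (8) and $\gamma^2\ge16L$ give
$$4\eta|z_k||\psi_k|\le\tfrac{\gamma\eta}2\big(|z_k|^2+y_k\cdot\phi_k\big).$$
In both cases $2\eta^2|\phi_k|^2\le\frac{\gamma\eta}2y_k\cdot\phi_k$, because $L\eta/\gamma\le1/8$. Since $y_k\cdot\phi_k\ge\theta|y_k|^2$, there is a universal $c_1\in(0,1)$ such that
$$\mathbb E\Phi_{k+1}\le\Big(1-\frac{c_1\gamma\eta\theta}{\gamma^2+\theta}\Big)\mathbb E\Phi_k-\frac{\gamma\eta}2o_k^2+C\gamma\eta\tau^2 .$$
The contraction factor is at most $e^{-2\alpha\eta}$ for small $c_0$. Moreover, $\mathbb E\Phi_0\lesssim(\gamma^2+\theta)NR^2$. Iterating without the $o_k$ term proves the bound on $\|y_k\|$. Iterating with factor $e^{-2\alpha\eta}$ and keeping that term gives
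$$\alpha\eta\sum_{j\le k}e^{-2\alpha\eta(k-j)}o_j^2\lesssim\frac\alpha\gamma(\gamma^2+\theta)NR^2e^{-2\alpha\eta k}+\tau^2\lesssim r_k^2,$$
since $\alpha(\gamma^2+\theta)/\gamma\lesssim L$. $\square$

### A.2 Proof of Lemma 6

Solving the linear system gives
$$g_k=\sum_{j<k}\mathsf K_{k-1-j}\big(-\eta^2\nabla F(x^*)+\eta\sqrt{2\gamma\eta}\,w^{(j+1)}\big),\qquad\mathsf K_n=\sum_{j=0}^n\beta^jW^{n-j}P.\tag{15}$$
We have $\|\mathsf K_n\|_{\rm op}\le c_n=\sum_{j\le n}\beta^j\rho^{n-j}$, and $c_n\le\min(\frac1{1-\beta},\frac1{1-\rho})\le\frac2{1-\rho\beta}$. Thus
$$\sum_nc_n=\frac1{\gamma\eta(1-\rho)},\qquad\sum_nc_n^2\le\frac2{\gamma\eta(1-\rho)(1-\rho\beta)}.\tag{16}$$
It follows that $\|g_k\|\lesssim A$, which settles the high-friction case.

At low friction let $\iota=\gamma\eta/(1-\rho)=\delta\gamma^2/L$. Then $\Gamma^2\iota\le17\delta\le1$, and so $1-\rho\beta\le2(1-\rho)$. We have
$$\|u_k\|\le\sqrt N\big(\zeta/\gamma+\sqrt{2d}\big),\qquad u_{k+1}-u_k=-\gamma\eta u_k-\eta\nabla F(x^*)+\sqrt{2\gamma\eta}\,Pw^{(k+1)}.$$
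The map $\eta(I-W)^{-1}$ has norm at most $\eta/(1-\rho)$ on the range of $P$. Applying it gives the bounds on $\hat g_k$ and its increments.

Finally, $\hat g_{k+1}=W\hat g_{k+1}+\eta u_{k+1}$, so
$$g_{k+1}-\hat g_{k+1}=W(g_k-\hat g_k)-W(\hat g_{k+1}-\hat g_k).$$
Sum the predictable parts of the increments by the triangle inequality, and the martingale parts by orthogonality. This gives $\|g_k-\hat g_k\|\lesssim(\iota+\sqrt\iota)A\lesssim A/\Gamma$. $\square$

### A.3 Proof of Lemma 7

Set
$$a_k=S^Tx^{(k)}-y_k,\quad b_k=S^Tv^{(k)}-z_k,\quad\Delta_k=\nabla F(x^{(k)})-\nabla F(x^*),\quad\Theta_k=\|\Delta_k\|+\|\phi_k\|.$$
Since $G_k=S^T\Delta_k-\phi_k$, we have $\|G_k\|\le\Theta_k$. Also,
$$m_k\le\|Px^{(k)}-\hat g_k\|+\sup_{t\in I_k}\|a_k-X_t\|+\mathbf 1_{\{\gamma^2<16L\}}\|y_k\|.$$
By Lemma 5, the last term is $\lesssim r_k/(\Gamma\sqrt L)$. We estimate the other two.

*Disagreement.* Solving (1) on the range of $P$ gives, with $\mathsf K_{-1}=0$,
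$$Px^{(k)}=W^kPx^{(0)}+\eta\beta\mathsf K_{k-1}v^{(0)}+g_k-\eta^2\sum_{j<k}\mathsf K_{k-1-j}\big(\Delta_j+\xi^{(j+1)}\big).\tag{17}$$
By (4), $c_{k-1}\lesssim e^{-\alpha\eta k/2}/(\gamma\eta)$, so the initial terms have norm $\lesssim\sqrt NRe^{-\alpha\eta k/2}$. By orthogonality and (16), the $\xi$ term has norm $\lesssim\sqrt ND_1\sqrt{s/d}$. By (6), the gain on $\Delta$ is $\lesssim\delta/L$. Lemma 6 and (5) now give
$$\Gamma\sqrt L\,\big[\,\|Px^{(k)}-\hat g_k\|\,\big]\lesssim1+\Gamma\delta L^{-1/2}[\Theta].\tag{18}$$

*Discretization.* By (7),
$$b_{k+1}=\beta b_k-\eta G_k+\sqrt{2\gamma\eta}\,\omega_{k+1},\qquad a_{k+1}=a_k+\eta b_{k+1}.$$
The sequences $\gamma a_k+\beta b_k$ and $\gamma X_{k\eta}+V_{k\eta}$ have the same initial value and the same increments, so they coincide. Moreover, $a_{k+1}-\beta a_k=\eta(\gamma a_{k+1}+\beta b_{k+1})$. Therefore $E_k=a_k-X_{k\eta}$ satisfies
$$E_{k+1}=\beta E_k+\gamma\eta^2V_{(k+1)\eta}+\beta\int_{I_k}(t-k\eta)\,dV_t,\qquad E_0=\eta V_0.\tag{19}$$
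Compare $V_t$ with $V_{t'}$ through (9) and average over $t'\in I_k$. This gives $\sup_{I_k}\|V_t\|\lesssim\mathsf V_k+\eta\Theta_k+\sqrt d$.

The Brownian parts of the integrals in (19) are orthogonal, each with second moment at most $\gamma\eta^3d$. Together with $E_0$, they contribute $\lesssim\eta\sqrt d$ to $\|E_k\|$. The remaining input at step $k$ has norm $\lesssim\gamma\eta^2(\mathsf V_k+\sqrt d)+\eta^2\Theta_k$. Using (5), (6), $\eta/\gamma\le\delta/L$ and $\|X_t-X_{k\eta}\|\le\eta\mathsf V_k$, we obtain
$$\Gamma\sqrt L\,\Big[\sup_{I_k}\|a_k-X_t\|\Big]\lesssim1+\Gamma\eta\sqrt L\,[\mathsf V]+\Gamma\delta L^{-1/2}[\Theta].\tag{20}$$

Finally, (8) and smoothness give $\Theta_k\lesssim\sqrt L(o_k+\mathsf U_k)+L(m_k+A)$. Insert this into (18) and (20). The resulting term $C\delta\,\Gamma\sqrt L\,[m]$ can be absorbed on the left. $\square$

### A.4 Proof of Lemma 8

We use Lemmas 13 and 14 from Appendix B. Put
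$$M_k^2=LA^2+\Gamma^2Lm_k^2+(\mu^{-1}+\gamma^{-2})\|\theta y_k\|^2 .$$
Lemma 5 and the definition of $\Lambda$ give $[M]_2\lesssim1+\Gamma\sqrt L\,[m]_2$. It suffices to prove both assertions with $[M]_2$ in place of $\Gamma\sqrt L\,[m]_2$.

*Regularization.* In (9), replace $G_k$ by $G_k\mathbf 1_{\{|G_k|\le n\}}$. Add independent Gaussian noise of variance $\varsigma^2$ to $(X_0,V_0)$. Leave $\tilde x_k$ and $\hat g_k$ unchanged, and read $\theta y_k$ as $S^T\nabla F(\tilde x_k)$ minus the truncated force.

Equation (9) is linear in its inputs. As $n\to\infty$ and $\varsigma\to0$, the solutions converge in $L^2$, uniformly on compact time intervals. The same holds almost surely for the conditional $L^2$ norm given $\mathcal G$. Thus $M_k$ converges, while $H_0$ and $Q_0$ tend to zero. By lower semicontinuity and Fatou's lemma, it suffices to treat the regularized process. Lemma 14 applies to it conditionally on $\mathcal G$.

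*Lyapunov function.* For $t\in I_k$, let
$$\hat H_t=\mathrm{KL}\big(\mathcal L(X_t,V_t|\mathcal G)\,\big|\,\nu_{\hat g_k}\otimes\mathcal N(0,I_d)\big),\qquad\mathcal E_t=Q_t'+\gamma Q_t+3\hat H_t/\gamma .$$
Lemma 13 gives $\hat H_t\le2H_t+L|\hat g_k|^2$ and $H_t\le2\hat H_t+L|\hat g_k|^2$. Lemma 14 gives $|Q_t'|\le\gamma Q_t/2+2\hat H_t/\gamma$, so
$$\tfrac\gamma2Q_t+\hat H_t/\gamma\le\mathcal E_t\le\tfrac{3\gamma}2Q_t+5\hat H_t/\gamma.\tag{21}$$
Since $\mu Q_t\le H_t$, a small $c_0$ ensures that $2\alpha\,\mathbb E\mathcal E_t\le\frac14\mathbb EH_t+CLA^2$. As $\hat g_0=0$, the initial value $\mathcal E_0$ vanishes in the limit above.

*Between grid points.* Convexity and smoothness of $F$ at $\tilde x_k$ give, for all $a,a'\in\mathbb R^d$,
$$U(a)-U(a')-S^T\nabla F(\tilde x_k)\cdot(a-a')\le\tfrac L2|Sa-\tilde x_k|^2 .$$
After averaging over $\mathcal G$, the last term of (26) is therefore at most
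$$CL(m_k^2+A^2)+\|\theta y_k\|\sqrt{2\,\mathbb EQ_t}\le\tfrac14\mathbb EH_t+CM_k^2.$$
Furthermore, $\|\nabla U_{\hat g_k}(X_t)-G_k\|\le Lm_k+\|\theta y_k\|\lesssim\gamma M_k$. Add (26) to $3/\gamma$ times (25). On $I_k$ this gives
$$\frac d{dt}\mathbb E\mathcal E_t+2\alpha\,\mathbb E\mathcal E_t\le-\tfrac12\mathbb EH_t+CM_k^2.\tag{22}$$

*At grid points.* At $t=(k+1)\eta$, only the reference measure in $\hat H$ jumps. The path of $(X,V)$ up to this time is a function of $Pw^{(1)},\dots,Pw^{(k)}$ and of variables independent of $\mathcal G$. Its conditional law is thus $\mathcal G_k$-measurable.

By Lemma 13, the jump of $\hat H$ is at most
$$\mathsf J\cdot(\hat g_{k+1}-\hat g_k)+\tfrac L2|\hat g_{k+1}-\hat g_k|^2,$$
where $\mathsf J$ is $\mathcal G_k$-measurable and $|\mathsf J|^2\le2L\hat H_{t-}$. Only the predictable part of the increment contributes to the expectation of the first term.

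Integrate (25) from $t'\in I_k$ to $t$ and average over $t'$. Since $\gamma\eta\le1$, this gives $\mathbb E\hat H_{t-}\le2h_k+CM_k^2$. Lemma 6 now yields
$$\mathbb E[\mathcal E_t-\mathcal E_{t-}]\le C\eta\Big(A\sqrt{L\,\mathbb E\hat H_{t-}}+LA^2\Big)\le\eta\big(\tfrac18h_k+CM_k^2\big).\tag{23}$$

*Conclusion.* Multiply (22) and (23) by $e^{2\alpha t}$ and sum, using $e^{2\alpha\eta}\le2$. For $t\in I_k$,
$$\alpha\,\mathbb E\mathcal E_t+\frac\alpha4\int_0^te^{-2\alpha(t-t')}\mathbb EH_{t'}\,dt'\le\alpha\,\mathbb E\mathcal E_0+Cr_k^2[M]_2^2.\tag{24}$$
Letting $t\uparrow(k+1)\eta$ bounds $[\sqrt h]_2$. Since $\alpha/\gamma=c_0\min(1,\mu/\gamma^2)$, inequality (21) gives the bound on $\mathbb EH_t$. If $\gamma\ge\sqrt\mu$, then $\alpha\gamma=c_0\mu$, and (21) also bounds $\mu\,\mathbb EQ_t$. If $\gamma<\sqrt\mu$, use $\mu Q_t\le H_t$ instead. $\square$

## Appendix B. Additional Technical Proofs

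### B.1 Entropy relative to a moving Gibbs distribution

**Lemma 13.** *Let $q$ have finite entropy and second moment, and put $\mathsf J=\int\nabla F(Sa+g)\,(q-\nu_g)(da)$. For every $u\in\mathbb R^{Nd}$,*
$$\mathrm{KL}(q|\nu_{g+u})\le\mathrm{KL}(q|\nu_g)+\mathsf J\cdot u+\tfrac L2|u|^2,\qquad|\mathsf J|^2\le2L\,\mathrm{KL}(q|\nu_g).$$
*Consequently, $\mathrm{KL}(q|\nu_{g+u})\le2\,\mathrm{KL}(q|\nu_g)+L|u|^2$.*

**Proof.** Convexity gives $U_g(a)\ge U(a)+\nabla F(Sa)\cdot g$, which grows quadratically in $a$. Thus $\mathcal Z(g)=\int e^{-U_g}$ is finite and differentiable. Write
$$\mathrm{KL}(q|\nu_g)=\int q\log q+\int U_g\,dq+\log\mathcal Z(g).$$
The second term is $L$-smooth in $g$. The third is concave by Prékopa's theorem. Their gradients sum to $\mathsf J$, which proves the first inequality. Taking $u=-\mathsf J/L$ and using $\mathrm{KL}\ge0$ proves the second. The last follows from Young's inequality. $\square$

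### B.2 Differential inequalities for the kinetic diffusion

Consider (9) with bounded forces $G_k$, where $(X_{k\eta},V_{k\eta},G_k)$ is independent of the Brownian increments on $I_k$. Start from a sample of $\Pi$ plus $\varsigma(Z,Z')$, where $(Z,Z')$ is standard Gaussian and independent of that sample, of $B$ and of the forces.

Let $q_t$ be the density of $X_t$, let $T_t$ be the optimal map from $q_t$ to $\nu$, and put $Q_t=\frac12\mathcal W_2^2(q_t,\nu)$. Split the entropy relative to $\Pi$ into
$$H_t^x=\mathrm{KL}(q_t|\nu),\qquad H_t^v=\mathbb E\,\mathrm{KL}\big(\mathcal L(V_t|X_t)\,\big|\,\mathcal N(0,I_d)\big).$$
The proof of (26) below follows the approach of Lu (2026, Sections 4–5).

**Lemma 14.** *For fixed $g$, the function $\hat H_t=\mathrm{KL}(q_t|\nu_g)+H_t^v$ is locally absolutely continuous. Moreover, $Q$ is $C^1$ and $|Q'|\le2\sqrt{QH^v}$. On $I_k$, in the sense of distributions,*
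$$\hat H'\le-\gamma H^v+\frac1{2\gamma}\mathbb E|\nabla U_g(X)-G_k|^2,\tag{25}$$
$$Q''+\gamma Q'\le2H^v-H^x+\mathbb E\big[U(X)-U(T(X))-G_k\cdot(X-T(X))\big].\tag{26}$$

**Proof.** All moments of $(X,V)$ are bounded on compact time intervals. The perturbation of the initial condition adds the independent vector
$$\varsigma\big(Z+\gamma^{-1}(1-e^{-\gamma t})Z',\ e^{-\gamma t}Z'\big)$$
to $(X_t,V_t)$. The joint density $\varrho_t$ is therefore a nondegenerate Gaussian convolution. Its entropy and Fisher information are locally bounded in time.

*Proof of (25).* Let $\lambda=\nu_g\otimes\mathcal N(0,I_d)$ and $\mathsf e=\mathbb E[\nabla U_g(X)-G_k|X,V]$. By Itô's formula, $\varrho$ solves the continuity equation with velocity field
$$(v,-\nabla U_g)+\big(0,\ \mathsf e-\gamma\nabla_v\log(\varrho/\lambda)\big).$$
The first field is divergence-free and orthogonal to $\nabla\log\lambda$, so it contributes nothing in (F4). With $\mathcal I=\int|\nabla_v\log(\varrho/\lambda)|^2\varrho$, we obtain
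$$\hat H'\le-\gamma\mathcal I+\|\mathsf e\|\sqrt{\mathcal I}\le-\tfrac\gamma2\mathcal I+\tfrac1{2\gamma}\|\mathsf e\|^2 .$$
The Gaussian logarithmic Sobolev inequality gives $\mathcal I\ge2H^v$, proving (25).

*First derivative of $Q$.* Let $\bar V(x)$ and $\Sigma(x)$ be the conditional mean and covariance of $V$ given $X=x$. Gaussians maximize entropy at fixed covariance, so
$$\mathbb E\big[|\bar V|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\big]\le2H^v.\tag{27}$$
Since $-\nabla^2\log q_t\preceq\varsigma^{-2}I$, the maps $T_t$ are uniformly Lipschitz by (F1).

The function $Q$ is locally Lipschitz. At each $t$ it is touched from above by $t'\mapsto\frac12\mathbb E|X_{t'}-T_t(X_t)|^2$. Hence, almost everywhere,
$$Q_t'=\mathbb E[(X_t-T_t(X_t))\cdot V_t]=\int(x-T_t)\cdot\bar V\,q_t .$$
The middle expression is continuous by stability of optimal maps. Thus $Q$ is $C^1$, and (27) gives $|Q'|\le2\sqrt{QH^v}$.

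*Second derivative of $Q$.* Conditioning on everything except $Z$ expresses $q$ and $q\bar V$ as expectations against a Gaussian kernel. They are smooth in $x$ and, by Itô's formula, $C^1$ in time on the closure of $I_k$. They satisfy $\partial_tq+\operatorname{div}(q\bar V)=0$ and
$$\mathsf A:=\partial_t\bar V+(\bar V\cdot\nabla)\bar V=-\gamma\bar V-\mathbb E[G_k|X=x]-q^{-1}\operatorname{div}(q\Sigma).$$
Differentiating the kernel shows that
$$q^{-1}\operatorname{div}(q\Sigma)=-\varsigma^{-1}\mathbb E\big[(V-\bar V)(V-\bar V)^TZ\,\big|\,X=x\big].$$
So $\mathsf A$ is bounded in $L^2(q_t)$, uniformly on $I_k$.

By (F3), the flow $\hat X_t$ of $\bar V$ has law $q_t$. As an $L^2$-valued curve, it has the bounded second derivative $\mathsf A(t,\hat X_t)$. For small $\epsilon$,
$$Q_{t\pm\epsilon}\le\tfrac12\mathbb E|\hat X_{t\pm\epsilon}-T_t(\hat X_t)|^2,$$
with equality at $\epsilon=0$. Take second differences, integrate against a nonnegative test function, and let $\epsilon\to0$. This gives
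$$Q''\le\int\big(|\bar V|^2+(x-T)\cdot\mathsf A\big)q.$$
We may integrate by parts, because $T$ is Lipschitz and the moment bounds make the cutoff terms vanish. Therefore
$$Q''+\gamma Q'\le\mathbb E\big[|\bar V|^2+\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla T)-G_k\cdot(X-T(X))\big].$$
The matrices $\Sigma$ and $\nabla T$ are positive definite almost everywhere, so
$$\operatorname{tr}(\Sigma\nabla T)\ge d+\log\det\Sigma+\log\det\nabla T.$$
The Monge–Ampère equation gives $\mathbb E\log\det\nabla T=H^x-\mathbb E[U(X)-U(T(X))]$. Combining these relations with (27) proves (26). $\square$
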